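\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\sw}{\mathsf s}
\newcommand{\mm}{\mathsf m}
\newcommand{\mb}{\overline{\mathsf m}}
\DeclareMathOperator{\Var}{Var}

\title[Transportation cost inequalities in general norms]{Transportation cost inequalities in general norms for mean reflected SPDEs with white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We consider mean reflected stochastic heat equations with deterministic reflection, Lipschitz coefficients and a bounded diffusion coefficient. The quadratic transportation cost inequality, known for the uniform norm, is proved for every lower semicontinuous seminorm in which the solution of the linear additive equation is almost surely finite. The constant does not depend on the constraint. For seminorms that ignore an initial time interval, this Gaussian condition is also necessary for the inequality to hold throughout the class of equations. When the diffusion coefficient is continuous, we determine for each individual equation all moduli of continuity in which the inequality holds.

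\section{Introduction}

Fix $T>0$ and put $D=[0,T]\times[0,1]$. The object of this paper is the stochastic partial differential equation (SPDE)
\begin{equation}\label{SPDE}
\left\{\begin{aligned}
&\partial_tu-\partial_x^2u+f(t,x,u)=\sigma(t,x,u)\dot W+\dot K\quad\text{on }D,\\
&u(0,\cdot)=u_0,\qquad u(t,0)=u(t,1)=0,
\end{aligned}\right.
\end{equation}
subject to
\begin{equation}\label{constraint}
\E[h(t,x,u(t,x))]\ge0\ \text{ on }D,\qquad
\int_D\E[h(t,x,u(t,x))]\,K(\dd t,\dd x)=0 .
\end{equation}
The space-time white noise $\dot W$ is defined on $(\Omega,\mathcal F,\PP)$, and $\{\mathcal F_t\}$ is its augmented natural filtration. The initial value $u_0$ is deterministic, continuous and zero at both endpoints. The coefficients may depend on the past of $u$. The deterministic measure $K$ enforces the constraint in \eqref{constraint}, which concerns only the law of $u$.

SPDEs with pathwise reflection go back to Nualart and Pardoux \cite{NP} and to Donati-Martin and Pardoux \cite{DP}. Reflection in the mean was introduced for backward equations by Briand, Elie and Hu \cite{BEH}. The well-posedness of \eqref{SPDE}--\eqref{constraint} is due to Duan, Hu and Peng \cite{DHP}.

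We study transportation cost inequalities for the law of $u$ on $E=C(D)$. Since the distance on $E$ will vary, we define them in some generality. A \emph{gauge} is a seminorm $N:E\to[0,\infty]$, with $N(0)=0$ and the value $\infty$ allowed, that is lower semicontinuous for uniform convergence. H\"older norms and variation norms are examples. For probability measures $\mu,\nu$ on $E$, let
\[
W_{p,N}(\mu,\nu)=\inf_\pi\Big(\int N(v-w)^p\,\pi(\dd v,\dd w)\Big)^{1/p},
\]
where $\pi$ ranges over their couplings. Let $H(\nu|\mu)=\int\log\frac{\dd\nu}{\dd\mu}\,\dd\nu$ if $\nu\ll\mu$, and $H(\nu|\mu)=\infty$ otherwise.

\begin{definition}
Let $0<C<\infty$. The measure $\mu$ satisfies $T_p(C)$ for $N$ if
\[
W_{p,N}(\mu,\nu)\le\sqrt{2CH(\nu|\mu)}\qquad\text{for all }\nu .
\]
It satisfies $T_p$ for $N$ if this holds for some $C$.
\end{definition}

The inequality $T_2(C)$ implies $T_1(C)$, which gives Gaussian concentration for functions that are Lipschitz with respect to $N$. A larger gauge admits more such functions and therefore gives a stronger statement.

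Talagrand \cite{T96} proved $T_2$ for Gaussian measures, and Feyel and \"Ust\"unel \cite{FU} treated Wiener space with the Cameron--Martin distance. Djellout, Guillin and Wu \cite{DGW} developed the Girsanov coupling for diffusions, which we also use. For heat equations with white noise, Khoshnevisan and Sarantsev \cite{KS} obtained $T_2$ in $L^2$ and, for additive noise, in the uniform norm. They proposed Sobolev norms as a further problem. Shang and Zhang \cite{SZ} reached the uniform norm for multiplicative noise. Later work covers random initial data \cite{WZ}, the whole line \cite{LSZ} and invariant measures \cite{SZ26}, with distances of $L^1$, $L^2$ or uniform type. For stronger costs in the finite-dimensional setting of rough paths, see Riedel \cite{R} and Friz et al.\ \cite{FKLLR}.

Our starting point is the theorem of Zhang and Qian \cite{ZQ}. For Lipschitz $f,\sigma$ and bounded $\sigma$, it gives $T_2$ for \eqref{SPDE}--\eqref{constraint} in the uniform norm. There $h$ is increasing and bi-Lipschitz in its last variable, with constants $c_h\le C_h$, and the transportation constant grows at least exponentially in $C_h/c_h$.

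We keep their hypotheses on $f$ and $\sigma$ and ask for which gauges the inequality holds. Let $Z$ solve $\partial_tZ=\partial_x^2Z+\dot W$ with zero initial and boundary values.
\begin{itemize}
\item $T_2$ holds for every gauge with $N(Z)<\infty$ a.s. The constant is at most a multiple of $(\E N(Z))^2$ and does not depend on $h$. One coupling serves all gauges (Theorem \ref{thm1}).
\item If $N$ ignores an initial time interval, the best constant valid for the whole class of equations is comparable to $(\E N(Z))^2$. For general gauges we prove upper and lower bounds that differ only through the behaviour of $N$ near $t=0$ (Theorem \ref{thm2}).
\item $T_2$ holds for the modulus of continuity $\sqrt{r\log(1/r)}$ in the parabolic distance. If $\sigma$ is continuous and $|\sigma(\cdot,u)|$ is not deterministic, even $T_1$ fails for every modulus of smaller order (Theorem \ref{thm3}).
\end{itemize}
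To our knowledge, these results are new also for $K=0$.

Three points have to be addressed. The first is the reflection, whose stability estimate in \cite{DHP,ZQ} concerns the uniform norm. We give both members of the coupling the same deterministic $K$, so that it cancels. The second is that stochastic convolutions must be estimated in a norm with no assumed geometry. We combine Talagrand's majorizing measure theorem \cite{T87} with a stopping argument in the style of Burkholder and Gundy \cite{BG}. Related estimates are Dirksen's uniform Azuma--Hoeffding inequality \cite[Corollary 3.4]{D} and the supremum and H\"older bounds of Cox and van Winden \cite{CW}. The third is that a converse must exclude all couplings. For this we find Lipschitz functions of the path that detect the random size of the noise. For moduli, the underlying phenomenon is familiar from exact moduli of continuity; see Hu and Lee \cite{HL}.

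Section 2 contains the hypotheses and the three theorems, which are proved in Sections 3, 4 and 5. The heat kernel estimates and the moment inequality are proved in the Appendix.

\section{Statement of the main results}

We write $|w|_t=\sup_{[0,t]\times[0,1]}|w|$. The norms of $L^2(D)$ and $L^p(\Omega)$ are $\|\cdot\|$ and $\|\cdot\|_p$, and $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2(0,1)$. The letter $c$ denotes positive universal constants and $c_T$ positive constants depending on $T$. Both may change from line to line. Our hypothesis restates Assumptions (I) and (II) of \cite{ZQ} on $[0,T]$.

\smallskip
\noindent{\bf(A)} The maps $f,\sigma:D\times E\to\R$ are Borel, $f(\cdot,\cdot,0)$ is bounded, and there are $L_f,L_\sigma\ge0$ and $M>0$ such that $|\sigma|\le M$ and
\begin{align*}
|f(t,x,v)-f(t,x,w)|&\le L_f|v-w|_t,\\
|\sigma(t,x,v)-\sigma(t,x,w)|&\le L_\sigma|v-w|_t .
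\end{align*}
The fields $f(\cdot,\cdot,u)$ and $\sigma(\cdot,\cdot,u)$ are abbreviated to $f(u)$ and $\sigma(u)$.

\begin{definition}\label{defsol}
A \emph{solution with deterministic reflection} consists of a continuous adapted field $u$ and a deterministic measure $K$ on $[0,T]\times(0,1)$ such that, for all $t\le T$ and all $\varphi\in C^2([0,1])$ vanishing at $0$ and $1$, almost surely
\begin{align*}
\langle u(t),\varphi\rangle={}&\langle u_0,\varphi\rangle+\int_0^t\langle u(s),\varphi''\rangle\,\dd s-\int_0^t\!\!\int_0^1f(u)\varphi\,\dd x\,\dd s\\
&+\int_0^t\!\!\int_0^1\sigma(u)\varphi\,\dd W+\int_0^t\!\!\int_0^1\varphi\,\dd K .
\end{align*}
It is a \emph{deterministic flat solution} if \eqref{constraint} also holds.
\end{definition}

For the linear and bi-Lipschitz constraints considered in \cite{ZQ}, a unique deterministic flat solution exists by \cite{DHP}; see \cite[Proposition 2.1]{ZQ}. Our proofs apply to any given solution and use no property of $h$.

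Let $G$ be the Dirichlet heat kernel of $\partial_x^2$ on $[0,1]$. For $g\in L^2(D)$ and a bounded predictable field $\phi$, define the continuous fields
\begin{align*}
Sg(t,x)&=\int_0^t\!\!\int_0^1G_{t-s}(x,y)g(s,y)\,\dd y\,\dd s,\\
S(\phi W)(t,x)&=\int_0^t\!\!\int_0^1G_{t-s}(x,y)\phi(s,y)\,W(\dd s,\dd y).
\end{align*}
Indicators of intervals always act on the time variable. Let $Z_a=S(\one_{(a,T]}W)$, so that $Z_0=Z$. To a gauge $N$ we attach the quantities
\begin{gather*}
\sw(N)=\sup_{\|g\|\le1}N(Sg),\qquad \mm_a(N)=\E N(Z_a),\\
\mb(N)=\Big(\int_0^T\mm_a(N)^2\,\frac{\dd a}{\sqrt a}\Big)^{1/2}.
\end{gather*}
None of them involves $f$, $\sigma$ or $h$. We check at the beginning of Section 3 that
\begin{equation}\label{compare}
\sw(N)\le\sqrt{\pi/2}\;\E N(Z),\qquad \mb(N)\le\sqrt2\,T^{1/4}\,\E N(Z).
\end{equation}
By Fernique's theorem, $\E N(Z)<\infty$ if and only if $N(Z)<\infty$ a.s.\ (see \cite[Chapter 3]{LT}).

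Let $c_1$ be a sufficiently large universal constant. Choose $\lambda\ge1$ with
\begin{equation}\label{lambda}
L_f\lambda^{-1}+c_1L_\sigma\lambda^{-1/4}\sqrt{\log(2+\lambda+\lambda T)}\le\tfrac12,
\end{equation}
and set
\begin{equation}\label{CN}
C(N)=M^2\Big[\big(1+2L_fT^{3/4}e^{\lambda T}\big)\sw(N)+c_1L_\sigma e^{\lambda T}\,\mb(N)\Big]^2 .
\end{equation}
The last term is omitted when $L_\sigma=0$.

\begin{theorem}\label{thm1}
Assume {\rm(A)}, and let $\mu$ be the law of a solution of \eqref{SPDE} with deterministic reflection. For every $\nu$ with $H(\nu|\mu)<\infty$, there is a coupling $\pi$ of $\mu$ and $\nu$ such that
\begin{equation}\label{main}
\int N(v-w)^2\,\pi(\dd v,\dd w)\le2C(N)H(\nu|\mu)
\end{equation}
for all gauges $N$ with $C(N)<\infty$. In particular, $\mu$ satisfies $T_2$ for every gauge with $N(Z)<\infty$ a.s., and $C(N)\le A\,M^2(\E N(Z))^2$, where $A$ depends only on $L_f,L_\sigma,T$.
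\end{theorem}

For the converse, fix $L,M>0$. Consider all deterministic flat solutions, for all $u_0$ and $h$ and all coefficients satisfying (A) with bound $M$ and $L_f,L_\sigma\le L$. Let $C_p^*(N)\in[0,\infty]$ be the infimum of those $C$ for which all their laws satisfy $T_p(C)$ for $N$.

\begin{theorem}\label{thm2}
There is $A=A(L,M,T)\in(0,\infty)$ such that, for every gauge $N$,
\begin{equation}\label{twosided}
\begin{aligned}
A^{-1}\Big(\sw(N)^2+\sup_{0<a<T}\sqrt a\,\mm_a(N)^2\Big)&\le C_1^*(N)\le C_2^*(N)\\
&\le A\big(\sw(N)^2+\mb(N)^2\big).
\end{aligned}
\end{equation}
Suppose in addition that, for some $t_*\in(0,T]$, $N(w)$ depends only on the restriction of $w$ to $[t_*,T]\times[0,1]$. Then, with $A'=A'(L,M,T,t_*)\in(0,\infty)$,
\begin{equation}\label{exact}
(A')^{-1}(\E N(Z))^2\le C_1^*(N)\le C_2^*(N)\le A'(\E N(Z))^2 .
\end{equation}
For such a gauge, $C_2^*(N)<\infty$ if and only if $N(Z)<\infty$ a.s.
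\end{theorem}

The last theorem concerns a single equation. Let $\rho((t,x),(s,y))=|t-s|^{1/2}+|x-y|$. For a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$, put
\begin{gather*}
N_\omega(w)=|w|_T+\sup_{p\ne q\in D}\frac{|w(p)-w(q)|}{\omega(\rho(p,q))},\\
\alpha(\omega)=\liminf_{r\downarrow0}\frac{\omega(r)}{\sqrt{r\log(1/r)}},\qquad
\beta(\omega)=\liminf_{r\downarrow0}\frac{\omega(r)}{\sqrt r}.
\end{gather*}

\begin{theorem}\label{thm3}
Assume {\rm(A)}, and let $u$ be a solution with deterministic reflection and law $\mu$. In {\rm(ii)} and {\rm(iii)}, assume also that $\sigma(\cdot,\cdot,w)$ is continuous on $D$ for each $w\in E$.
\begin{itemize}
\item[(i)] If $\alpha(\omega)>0$, then $\mu$ satisfies $T_2$ for $N_\omega$, with a constant depending only on $L_f,L_\sigma,M,T,\omega$.
\item[(ii)] If $\alpha(\omega)=0<\beta(\omega)$, then each of $T_1$ and $T_2$ holds for $N_\omega$ if and only if $|\sigma(t,x,u)|$ is a.s.\ constant for every $(t,x)\in D$.
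\item[(iii)] If $\beta(\omega)=0$, then each of $T_1$ and $T_2$ holds for $N_\omega$ if and only if $\sigma(u)=0$ a.s. This condition is equivalent to $\mu$ being a point mass.
\end{itemize}
\end{theorem}

For example, let $\sigma(t,x,w)=2+\tanh w(t,x)$. If $|\sigma(u)|$ were deterministic, then $u$ would be deterministic, contrary to the last assertion of (iii). Hence, for every drift allowed by (A) and every deterministic reflection, $T_2$ holds for $N_\omega$ exactly when $\alpha(\omega)>0$. Note that $N_\omega(u)$ itself is not required to be finite.

\begin{remark}
For $N=|\cdot|_T$, Theorem \ref{thm1} gives the inequality of \cite{ZQ} with no dependence on $C_h/c_h$. Here $\sw(N)^2\le\sqrt{T/(2\pi)}$ by \eqref{block}, and $\mb(N)=o(T^{1/4})$ as $T\downarrow0$ by \eqref{compare}. With $L_f$, $L_\sigma$ and $\lambda$ fixed, it follows that
\[
C(N)\le(1+o(1))M^2\sqrt{T/(2\pi)}\qquad(T\downarrow0).
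\]
This is asymptotically optimal, by Lemma \ref{var} applied to $u=MZ$ and $F(w)=w(T,\frac12)$. The constants in \cite{ZQ} are at least $24M^2\sqrt{T/(2\pi)}$.
\end{remark}

\begin{remark}
Theorem \ref{thm1} also applies to quadratic variations, for instance to
\[
N(w)^2=\sup_{n\ge1}\sum_{i=1}^n\big|w(T,\tfrac in)-w(T,\tfrac{i-1}n)\big|^2 .
\]
The covariance of $Z(T,\cdot)$ is dominated by that of a Brownian bridge, hence by that of Brownian motion. For Brownian motion the sums have the laws of $\chi_n^2/n$, and their supremum is integrable by exponential tail bounds. Jensen's inequality gives $\E N(Z)<\infty$.
\end{remark}

\begin{remark}
The two sides of \eqref{twosided} involve the $L^\infty$ and $L^2$ norms of the same function $a^{1/4}\mm_a(N)$ for the measure $\dd a/a$. We do not decide the borderline case in which only the first is finite. Remark \ref{initial} shows that \eqref{exact} does not extend to all gauges.
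\end{remark}

\section{Proof of Theorem \ref{thm1}}

By the Hahn--Banach theorem, a gauge $N$ is the supremum of the functions $|\ell|$ with $\ell\in E^*$ and $|\ell|\le N$. The Lindel\"of property, applied to the open sets $\{N>q\}$ with $q$ rational, reduces this family to a sequence:
\begin{equation}\label{dual}
N=\sup_{i\ge1}|\ell_i| .
\end{equation}
Let $S^*$ be the adjoint of $S:L^2(D)\to E$. Each $\ell\in E^*$ is a finite signed measure, so the stochastic Fubini theorem \cite[Theorem 2.6]{W} gives
\begin{equation}\label{fubini}
\ell(S(\phi W))=\int_D(S^*\ell)\,\phi\,\dd W\quad\text{a.s.}
\end{equation}
Thus $\sw(N)=\sup_i\|S^*\ell_i\|=\sqrt{\pi/2}\,\sup_i\E|\ell_i(Z)|$. For $a<b$, the field $Z_a-Z_b$ is centered and independent of $Z_b$. By Jensen's inequality, $\mm_a(N)$ is nonincreasing in $a$. These two facts prove \eqref{compare}.

We now remove the reflection from the problem. For a continuous adapted field $v$, write
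\[
\Gamma_W(v)=-Sf(v)+S(\sigma(v)W).
\]

\begin{lemma}\label{freeze}
If $u$ is a solution with deterministic reflection, there is a deterministic $\kappa\in E$ such that
\begin{equation}\label{mild}
u=\kappa+\Gamma_W(u)\quad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
Put $y=u-\Gamma_W(u)$ and $e_n(x)=\sqrt2\sin(n\pi x)$. The field $\Gamma_W(u)$ is a weak solution of the heat equation with zero initial value and forcing $-f(u)+\sigma(u)\dot W$; see \cite[Chapter 3]{W}. Subtracting its equation from the one in Definition \ref{defsol} gives
\[
\langle y(t),e_n\rangle+\pi^2n^2\int_0^t\langle y(s),e_n\rangle\,\dd s=\langle u_0,e_n\rangle+\int_0^t\!\!\int_0^1e_n\,\dd K .
\]
On one event of probability one, this holds for all $n$ and all rational $t$. The right side is deterministic. Hence, for two outcomes in this event, the difference $d_n$ of the $n$th Fourier coefficients of $y$ is a continuous solution of $d_n(t)+\pi^2n^2\int_0^td_n(s)\,\dd s=0$. So $d_n=0$ for every $n$, and $y$ is the same element of $E$ for all these outcomes.
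\end{proof}

From here on, the proof uses only \eqref{mild}, with an arbitrary $\kappa\in E$. For $\lambda$ as in \eqref{lambda}, let
\[
[w]_t=\sup_{s\le t,\ x\in[0,1]}e^{-\lambda s}|w(s,x)|,
\qquad\text{so that}\qquad e^{-\lambda t}|w|_t\le[w]_t\le|w|_t .
\]

\begin{lemma}\label{contract}
Let $W$ be a white noise relative to any filtration satisfying the usual conditions. For continuous adapted $v,w$ and $t\le T$,
\begin{equation}\label{half}
\big\|[\Gamma_W(v)-\Gamma_W(w)]_t\big\|_2\le\tfrac12\big\|[v-w]_t\big\|_2 .
\end{equation}
Equation \eqref{mild} has a unique continuous adapted solution. It satisfies $\E|u|_T^2<\infty$, and its law depends only on $\kappa,f,\sigma$.
\end{lemma}

\begin{proof}
Since $\int_0^1G_r(x,y)\,\dd y\le1$, we have $[S(f(v)-f(w))]_t\le L_f\lambda^{-1}[v-w]_t$. Next, let
\[
\phi(s,y)=\one_{[0,t]}(s)\,e^{-\lambda s}\big(\sigma(s,y,v)-\sigma(s,y,w)\big).
\]
Then $|\phi(s,y)|\le L_\sigma[v-w]_{s\wedge t}$. With the kernels $\psi^\lambda_p$ defined in \eqref{psi},
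\[
\big[S((\sigma(v)-\sigma(w))W)\big]_t\le\sup_p\Big|\int_D\psi_p^\lambda\phi\,\dd W\Big|,
\]
where $p$ ranges over a countable dense subset of $D$. By Lemma \ref{maximal} and \eqref{damped}, the $L^2(\Omega)$ norm of the right side is at most
\[
cL_\sigma\lambda^{-1/4}\sqrt{\log(2+\lambda+\lambda T)}\;\big\|[v-w]_t\big\|_2 .
\]
Thus \eqref{half} follows from \eqref{lambda}.

As $\sigma$ is bounded, the same estimates show that $|S(\sigma(v)W)|_T\in L^2(\Omega)$ for every $v$. Hence $v\mapsto\kappa+\Gamma_W(v)$ is a contraction of the Banach space of continuous adapted fields with $\|[v]_T\|_2<\infty$. Every continuous adapted solution belongs to this space, by Gr\"onwall's lemma applied pathwise to
\[
|u|_t\le|\kappa|_T+|S(\sigma(u)W)|_T+T\sup_D|f(0)|+L_f\int_0^t|u|_s\,\dd s .
\]
Finally, start the Picard iteration at $\kappa$. By induction, the joint law of $W$ and each iterate does not depend on the stochastic basis. The same is then true of the limit.
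\end{proof}

The following lemma is a special case of \cite[Lemma 3.1]{KS}. It follows from martingale representation in the filtration of $W$ and Girsanov's theorem.

\begin{lemma}\label{girsanov}
Let $\dd\nu=q\,\dd\mu$, where $q$ is bounded above and away from zero, and let $\dd\Q=q(u)\,\dd\PP$. There is a predictable field $g$ such that $\widetilde W(\dd t,\dd x)=W(\dd t,\dd x)-g(t,x)\,\dd t\,\dd x$ is an $\{\mathcal F_t\}$-white noise under $\Q$, and $\E^{\Q}\|g\|^2=2H(\nu|\mu)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm1}]
\emph{Step 1: the coupling.} First let $\nu$ be as in Lemma \ref{girsanov}. In Steps 1 and 2, all $L^2(\Omega)$ norms refer to $\Q$, which is equivalent to $\PP$. Put $v=\sigma(u)g$ and
\[
V=(\E^\Q\|v\|^2)^{1/2}\le M\sqrt{2H(\nu|\mu)} .
\]
Under $\Q$, the field $u$ has law $\nu$ and satisfies $u=\kappa+\Gamma_{\widetilde W}(u)+Sv$. Let $\widetilde u$ solve $\widetilde u=\kappa+\Gamma_{\widetilde W}(\widetilde u)$, with the same $\kappa$. By Lemma \ref{contract}, its law under $\Q$ is $\mu$. We take for $\pi$ the law of $(\widetilde u,u)$.

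Set $w=u-\widetilde u$ and $\phi=\sigma(u)-\sigma(\widetilde u)$. Then
\begin{equation}\label{difference}
w=S\big(v-f(u)+f(\widetilde u)\big)+S(\phi\widetilde W).
\end{equation}
Since $q$ is bounded, $\E^\Q|w|_T^2<\infty$. So \eqref{half} gives $\|[w]_t\|_2\le2\|[Sv]_t\|_2$, and therefore
\begin{equation}\label{uniform}
\big\||w|_t\big\|_2\le2e^{\lambda T}\big\||Sv|_t\big\|_2,\qquad t\le T .
\end{equation}
We have $|Sv|_T\le T^{1/4}\|v\|$ by \eqref{block}, and $\|f(u)-f(\widetilde u)\|\le L_f\sqrt T|w|_T$. Thus, for a gauge with $C(N)<\infty$,
\begin{equation}\label{driftpart}
\big\|N\big(S(v-f(u)+f(\widetilde u))\big)\big\|_2\le\big(1+2L_fT^{3/4}e^{\lambda T}\big)\sw(N)\,V .
\end{equation}

\emph{Step 2: the stochastic term.} This term vanishes if $L_\sigma=0$, so assume $L_\sigma>0$. Let $t_j=2^{-j}T$ and $I_j=(t_{j+1},t_j]$ for $j\ge0$. By \eqref{block},
\[
t_j^{-1/4}|Sv|_{t_j}\le\sum_{k\ge j}2^{-(k-j)/4}\|v\one_{I_k}\| .
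\]
Since $\sum_{k\ge0}2^{-k/4}<7$, Young's convolution inequality and \eqref{uniform} yield
\begin{equation}\label{hardy}
\Big(\sum_{j\ge0}t_j^{-1/2}\,\E^\Q|w|_{t_j}^2\Big)^{1/2}\le14e^{\lambda T}V .
\end{equation}
By \eqref{dual} and \eqref{fubini}, almost surely
\[
N(S(\phi\widetilde W))\le\sum_{j\ge0}\sup_i\Big|\int_D(S^*\ell_i)\one_{I_j}\phi\,\dd\widetilde W\Big| .
\]
Apply Lemma \ref{maximal} to the $j$th term, with kernels $\one_{(t_{j+1},T]}S^*\ell_i$, integrand $\one_{[0,t_j]}\phi$ and $\Phi_t=L_\sigma|w|_{t\wedge t_j}$. The Gaussian expectation $\gamma$ in that lemma equals $\mm_{t_{j+1}}(N)$. Hence
\[
\big\|N(S(\phi\widetilde W))\big\|_2\le c_0L_\sigma\sum_{j\ge0}\mm_{t_{j+1}}(N)\,\big\||w|_{t_j}\big\|_2 .
\]
Now $\int_{I_{j+1}}a^{-1/2}\,\dd a=(\sqrt2-1)t_j^{1/2}$, and $\mm_a(N)\ge\mm_{t_{j+1}}(N)$ on $I_{j+1}$. Consequently $\sum_jt_j^{1/2}\mm_{t_{j+1}}(N)^2\le4\mb(N)^2$. The Cauchy--Schwarz inequality and \eqref{hardy} give
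\begin{equation}\label{noisepart}
\big\|N(S(\phi\widetilde W))\big\|_2\le28c_0L_\sigma e^{\lambda T}\,\mb(N)\,V .
\end{equation}
For $c_1\ge28c_0$, relations \eqref{difference}, \eqref{driftpart} and \eqref{noisepart} prove \eqref{main}.

\emph{Step 3: general densities.} Let $H(\nu|\mu)<\infty$ and $q=\dd\nu/\dd\mu$. Let $\nu_n$ have density proportional to $(q\wedge n)\vee n^{-1}$. By dominated convergence, $\nu_n\to\nu$ in total variation and $H(\nu_n|\mu)\to H(\nu|\mu)$. The couplings $\pi_n$ of Step 1 are tight because their marginals are. A subsequence converges weakly to a coupling $\pi$ of $\mu$ and $\nu$, chosen without reference to $N$. Since $N$ is lower semicontinuous, \eqref{main} passes to the limit. The last assertion of the theorem follows from \eqref{compare}.
\end{proof}

\section{Proof of Theorem \ref{thm2}}

Our lower bounds rest on the following standard consequence of $T_1$.

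\begin{lemma}\label{var}
Let $\mu$ satisfy $T_1(C)$ for $N$. If $F:E\to\R$ is Borel and $|F(v)-F(w)|\le N(v-w)$ for all $v,w$, then $\Var_\mu F\le C$.
\end{lemma}

\begin{proof}
Suppose that $F$ is bounded and centered, and put $\dd\nu=(1+\varepsilon F)\,\dd\mu$ for small $\varepsilon>0$. Then $H(\nu|\mu)=\frac12\varepsilon^2\Var_\mu F+o(\varepsilon^2)$ and
\[
\varepsilon\Var_\mu F=\int F\,\dd\nu\le W_{1,N}(\mu,\nu)\le\sqrt{2CH(\nu|\mu)} .
\]
Let $\varepsilon\downarrow0$. For general $F$, truncate and apply Fatou's lemma to the expression $\frac12\iint(F(v)-F(w))^2\mu(\dd v)\mu(\dd w)$ for the variance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The upper bound in \eqref{twosided} is Theorem \ref{thm1}, and $C_1^*\le C_2^*$ by Jensen's inequality. For the lower bound, suppose that all laws in the class satisfy $T_1(C)$ for $N$. They also do so for $N_n=\max_{i\le n}|\ell_i|$. Since $\sw(N_n)\uparrow\sw(N)$ and $\mm_a(N_n)\uparrow\mm_a(N)$, we may assume in Steps 1 to 3 that $N=N_n$. All quantities below are then finite, and we omit $N$ from their notation.

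We use only equations with $f=0$, $u_0=0$ and $h(t,x,y)=y$. A solution of $u=S(\sigma(u)W)$ is centered, so it is a deterministic flat solution with $K=0$. Taking $\sigma=M$ and $F=\ell_i$ in Lemma \ref{var} gives
\begin{equation}\label{lows}
M^2\sw^2\le C .
\end{equation}

\emph{Step 1: choice of a time scale.} Let $B=\sup_{0<a<T}a^{1/4}\mm_a$. We may assume $B>0$. Choose $a$ with $a^{1/4}\mm_a\ge2^{-3/4}B$. Then
\[
\mm_{a/2}\le(a/2)^{-1/4}B\le2\mm_a .
\]
Put $Y=\frac M8(Z_{a/2}-Z_a)$ and $\Psi(r)=\E N(Y+rZ_a)$. The fields $Y$ and $Z_a$ are independent and centered. Jensen's inequality gives
\[
\Psi(0)\le\tfrac M8\mm_{a/2}\le\tfrac M4\mm_a,\qquad\Psi(\tfrac M2)\ge\tfrac M2\mm_a .
\]
Since $\Psi$ is convex,
\begin{equation}\label{slope}
\Psi(\tfrac M2+\eta)-\Psi(\tfrac M2)\ge\tfrac12\eta\,\mm_a,\qquad\eta\ge0 .
\end{equation}

\emph{Step 2: a random noise intensity.} The variable $\xi=Y(a,\frac12)$ is centered Gaussian. By \eqref{lowervar}, its standard deviation $\delta$ is at least $c_TMa^{1/4}$. For an $L$-Lipschitz function $\theta:\R\to[0,M]$, the coefficient
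\[
\sigma(t,x,w)=\tfrac M8\one_{(a/2,a]}(t)+\theta\big(w(a,\tfrac12)\big)\one_{(a,T]}(t)
\]
belongs to the class, and the corresponding solution is $Y+\theta(\xi)Z_a$. Let $\eta=\min(2L\delta,M/2)$. We make three choices of $\theta$:
\[
\theta_-=\frac M2,\qquad\theta_+=\frac M2+\eta,\qquad
\theta_0(r)=\frac M2+\eta\min\Big\{1,\frac{(r+\delta)^+}{2\delta}\Big\}.
\]
Write $F_-,F_+,F_0$ for the corresponding variables $N(Y+\theta(\xi)Z_a)$. By Lemma \ref{var}, each has variance at most $C$.

\emph{Step 3: comparison of the means.} On the event $\{\pm\xi\ge\delta\}$, whose probability exceeds $1/9$, we have $F_0=F_\pm$. On that event,
\[
|\E F_0-\E F_\pm|\le|F_0-\E F_0|+|F_\pm-\E F_\pm| .
\]
Taking $L^2$ norms over the event gives $|\E F_0-\E F_\pm|\le6\sqrt C$. With \eqref{slope}, this yields $\eta\,\mm_a\le24\sqrt C$. On the other hand,
\[
\eta\ge a^{1/4}M\min\big(2c_TL,\tfrac12T^{-1/4}\big).
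\]
By the choice of $a$, $B^2$ is at most $C$ times a constant depending only on $L,M,T$. Together with \eqref{lows}, this proves \eqref{twosided}.

\emph{Step 4: gauges that ignore $[0,t_*)$.} Return to the original gauge. Put $a=t_*/2$, $U=Z-Z_a$ and $v=a^{-1}\one_{(a,2a]}U$. After time $a$, the field $U$ solves the heat equation without forcing. Thus $Sv=U$ on $[t_*,T]\times[0,1]$. Moreover,
\[
\E\|v\|^2\le\frac1a\sum_{n\ge1}\frac1{2\pi^2n^2}=\frac1{12a}.
\]
It follows that
\[
\E N(Z)\le\mm_a(N)+\E N(Sv)\le\mm_a(N)+(12a)^{-1/2}\sw(N).
\]
Now \eqref{exact} follows from \eqref{twosided} and \eqref{compare}.
\end{proof}

\begin{remark}\label{initial}
Consider $N(w)=\sup_{0<t\le T}t^{-1/4}|w|_t$, and let $t_j=2^{-j}T$. By \eqref{block}, $\sw(N)\le1$. By Jensen's inequality and \eqref{levy},
\[
\mm_a(N)\le\sum_{j:\,t_j>a}t_{j+1}^{-1/4}\,\E|Z|_{t_j}=O\big(\log^{3/2}(1/a)\big)\qquad(a\downarrow0).
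\]
Hence $C_2^*(N)<\infty$. However, given $\mathcal F_{t_{j+1}}$, the variable $t_j^{-1/4}Z(t_j,\frac12)$ is Gaussian with variance at least $c_T$, by \eqref{lowervar}. For each $R$, its conditional probability of lying in $[-R,R]$ is therefore bounded away from one, uniformly in $j$. Successive conditioning shows that $N(Z)=\infty$ a.s.
\end{remark}

\section{Proof of Theorem \ref{thm3}}

We first construct linear functionals that recover the noise intensity at a point. Fix $p_0=(s_0,x_0)$ in the interior of $D$, and $\chi\in C_c^\infty((0,1)^2)$ with $\int\chi^2=1$. For small $r>0$, let $n_r=\lfloor1/r\rfloor$ and
\[
\chi_{r,j}(t,x)=r^{-3/2}\chi\Big(\frac{t-s_0}{r^2}-j,\frac{x-x_0}r\Big),\qquad0\le j<n_r .
\]
These functions are orthonormal in $L^2(D)$ and supported in $(s_0,s_0+r)\times(x_0,x_0+r)$. For each $r$, the variables $\xi_{r,j}=\int\chi_{r,j}\,\dd W$ are independent standard Gaussians, independent of $\mathcal F_{s_0}$. Define
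\[
\ell_{r,j}(w)=-\int_Dw\,(\partial_t+\partial_x^2)\chi_{r,j}\,\dd t\,\dd x .
\]

\begin{lemma}\label{read}
There is a constant $c_\chi$ such that, for all $w\in E$,
\begin{equation}\label{lip}
|\ell_{r,j}(w)|\le c_\chi r^{-1/2}\omega(r)N_\omega(w).
\end{equation}
If $u$ solves \eqref{mild} and $\phi=\sigma(u)$ is continuous, there are numbers $\varepsilon_r\to0$ as $r\downarrow0$ such that, for $1\le n\le n_r$,
\begin{equation}\label{approx}
\Big\|\max_{j<n}\big|\ell_{r,j}(u-\kappa)-\phi(p_0)\xi_{r,j}\big|\Big\|_2\le\varepsilon_r\sqrt{\log(2n)} .
\end{equation}
\end{lemma}

\begin{proof}
The function $(\partial_t+\partial_x^2)\chi_{r,j}$ has integral zero, and its $L^1$ norm is a constant times $r^{-1/2}$. It is supported in a rectangle with sides $r^2$ and $r$, on which $w$ oscillates by at most $2\omega(r)N_\omega(w)$. This proves \eqref{lip}.

Let $P_t$ be the semigroup with kernel $G_t$. Then
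\[
(S^*\ell_{r,j})(s,\cdot)=-\int_s^T\frac{\dd}{\dd t}\big(P_{t-s}\chi_{r,j}(t,\cdot)\big)\,\dd t=\chi_{r,j}(s,\cdot).
\]
Since $\phi(p_0)$ is $\mathcal F_{s_0}$-measurable, \eqref{mild} and \eqref{fubini} give
\[
\ell_{r,j}(u-\kappa)-\phi(p_0)\xi_{r,j}=-\int_Df(u)\chi_{r,j}\,\dd t\,\dd x+\int_D(\phi-\phi(p_0))\chi_{r,j}\,\dd W .
\]
The first term is bounded by $r^{3/2}\sup_D|f(u)|$, and this supremum is in $L^2(\Omega)$. For the second term, let $\Phi^r_t$ be the supremum of $|\phi(p)-\phi(q)|$ over $p,q\in[0,t]\times[0,1]$ at Euclidean distance at most $2r$. This process is continuous, adapted and nondecreasing. It dominates the predictable field equal to $\phi-\phi(p_0)$ on $(s_0,s_0+r]\times[x_0,x_0+r]$ and to zero elsewhere. Also, $\E\max_{j<n}|\xi_{r,j}|\le\sqrt{2\log(2n)}$. By Lemma \ref{maximal}, the maximum over $j<n$ of the absolute values of the stochastic integrals has $L^2$ norm at most $c_0\sqrt{2\log(2n)}\,\|\Phi_T^r\|_2$. Finally, $\|\Phi_T^r\|_2\to0$ by bounded convergence.
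\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
\emph{Part} (i). Let $\omega_*(r)=\sqrt{r\log(e+1/r)}$. If $\alpha(\omega)>0$, then $N_\omega$ is at most a constant times $N_{\omega_*}$. The assertion follows from \eqref{levy} and Theorem \ref{thm1}.

In the remaining parts, the field $\phi=\sigma(u)$ is continuous.

\emph{Part} (ii). Suppose that $T_1(C)$ holds for $N_\omega$. Put
\[
F_r(w)=(2\log n_r)^{-1/2}\max_{j<n_r}|\ell_{r,j}(w-\kappa)| .
\]
As $r\downarrow0$, we have $(2\log n_r)^{-1/2}\max_j|\xi_{r,j}|\to1$ in probability. Thus \eqref{approx} shows that $F_r(u)\to|\phi(p_0)|$ in probability. By \eqref{lip} and Lemma \ref{var},
\[
\Var F_r(u)\le\frac{Cc_\chi^2\,\omega(r)^2}{2r\log n_r}.
\]
Since $\alpha(\omega)=0$, the right side tends to zero along a sequence $r\downarrow0$. Therefore $|\phi(p_0)|$ is a.s.\ constant. Continuity extends this conclusion from the interior to all of $D$.

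Conversely, suppose that $|\phi(p)|$ is a.s.\ constant for each $p$. Then $|\phi|=b$ on $D$ a.s., where $b(p)=\E|\phi(p)|$ is continuous. Let $\zeta=1$ where $\phi\ge0$ and $\zeta=-1$ elsewhere. By L\'evy's characterization, $\dd W'=\zeta\,\dd W$ is an $\{\mathcal F_t\}$-white noise, and
\[
u=\kappa-Sf(u)+S(bW').
\]
By Lemma \ref{contract}, $\mu$ is the law of the solution of \eqref{mild} with diffusion coefficient $b$. The proof of Theorem \ref{thm1} applies to this equation with $L_\sigma=0$, and gives $T_2$ as soon as $\sw(N_\omega)<\infty$. By \eqref{increments}, $|Sg(p)-Sg(q)|\le c\sqrt{\rho(p,q)}\,\|g\|$. Together with \eqref{block} and $\beta(\omega)>0$, this shows that $\sw(N_\omega)$ is finite.

\emph{Part} (iii). Taking $n=1$ in \eqref{approx}, we obtain
\begin{equation}\label{onecell}
\lim_{r\downarrow0}\Var\ell_{r,0}(u)=\E\,\phi(p_0)^2 .
\end{equation}
If $T_1(C)$ holds, this variance is at most $Cc_\chi^2\omega(r)^2/r$. Since $\beta(\omega)=0$, we get $\phi(p_0)=0$ a.s., and then $\phi=0$ on $D$ a.s. If $\phi=0$, then $u=\kappa-Sf(u)$. This deterministic equation has a unique solution, so $\mu$ is a point mass. A point mass satisfies $T_2$, hence $T_1$, for every gauge. All the conditions in (iii) are therefore equivalent.
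\end{proof}

\section{Appendix}

\subsection*{Heat kernel estimates}
We have
\[
\int_0^1G_r(x,y)^2\,\dd y=G_{2r}(x,x)\le(8\pi r)^{-1/2}.
\]
For an interval $I\subset[0,T]$ of length $|I|$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{block}
|S(v\one_I)|_T\le\big(|I|/(2\pi)\big)^{1/4}\,\|v\one_I\| .
\end{equation}
The function $r\mapsto\sqrt{8\pi r}\,G_{2r}(\frac12,\frac12)$ is positive and continuous, and tends to $1$ as $r\downarrow0$. Hence
\begin{equation}\label{lowervar}
\int_0^t\!\!\int_0^1G_r(\tfrac12,y)^2\,\dd y\,\dd r\ge c_T\sqrt t,\qquad t\le T .
\end{equation}
For $\lambda\ge0$ and $p=(t,x)\in D$, put
\begin{equation}\label{psi}
\psi_p^\lambda(s,y)=\one_{\{s<t\}}e^{-\lambda(t-s)}G_{t-s}(x,y),\qquad Z^\lambda(p)=\int_D\psi_p^\lambda\,\dd W .
\end{equation}

\begin{lemma}
With $\omega_*(r)=\sqrt{r\log(e+1/r)}$, we have
\begin{align}
\|\psi_p^\lambda-\psi_q^\lambda\|^2&\le c\,\rho(p,q)&&(\lambda\ge0),\label{increments}\\
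\E|Z^\lambda|_T&\le c\,\lambda^{-1/4}\sqrt{\log(2+\lambda+\lambda T)}&&(\lambda\ge1),\label{damped}\\
\E N_{\omega_*}(Z)&<\infty.\label{levy}
\end{align}
\end{lemma}

\begin{proof}
These Gaussian estimates are standard; we include the argument to exhibit the dependence on $\lambda$. Let $k_n=\pi^2n^2+\lambda$. Expansion in the basis $(e_n)$ gives
\begin{align*}
\|\psi^\lambda_{t,x}-\psi^\lambda_{t,y}\|^2&\le\sum_{n\ge1}\frac{\min(4,\pi^2n^2|x-y|^2)}{\pi^2n^2}\le c|x-y|,\\
\|\psi^\lambda_{t+\delta,x}-\psi^\lambda_{t,x}\|^2&\le2\sum_{n\ge1}\frac{1-e^{-k_n\delta}}{k_n}\le2\sum_{n\ge1}\min\Big(\delta,\frac1{\pi^2n^2}\Big)\le c\sqrt\delta .
\end{align*}
This is \eqref{increments}. For $\lambda\ge1$ we also have $\|\psi_p^\lambda\|^2\le\sum_nk_n^{-1}\le(2\sqrt\lambda)^{-1}$. In the canonical metric of $Z^\lambda$, the set $D$ thus has diameter at most $2\lambda^{-1/4}$. For $\varepsilon\le2$, it is covered by $c(1+T)\varepsilon^{-6}$ balls of radius $\varepsilon$. Dudley's entropy bound \cite[Corollary 2.2.8]{VW} gives
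\[
\E|Z^\lambda|_T\le c\int_0^{2\lambda^{-1/4}}\sqrt{\log\big(c(1+T)\varepsilon^{-6}\big)}\,\dd\varepsilon,
\]
and \eqref{damped} follows.

For $k\ge1$, let $X_k=(2^k/k)^{1/2}\sup_{\rho(p,q)\le2^{-k}}|Z(p)-Z(q)|$. The local form of the same entropy bound gives $\E X_k\le c_T$. By \eqref{increments} and Gaussian concentration \cite[Chapter 3]{LT}, $\PP(X_k>c_T+y)\le e^{-cky^2}$ for $y>0$. Summing over $k$ and integrating over $y\ge1$, we get $\E\sup_kX_k<\infty$. This implies \eqref{levy}.
\end{proof}

\subsection*{A moment inequality}
We use the following form of Talagrand's subgaussian comparison theorem. It is the majorizing measure theorem \cite{T87} combined with the moment version of generic chaining; see \cite[Theorem 3.2 and Remark 3.3(i)]{D}.

\begin{lemma}\label{talagrand}
Let $\psi_0=0,\psi_1,\dots,\psi_n\in L^2(D)$ and $b>0$. Let $X_0=0,X_1,\dots,X_n$ be random variables on any probability space such that
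\[
\E e^{\theta(X_i-X_j)}\le\exp\big(\tfrac12\theta^2b^2\|\psi_i-\psi_j\|^2\big)\qquad\text{for all }i,j\text{ and }\theta\in\R .
\]
Then $\|\max_i|X_i|\|_4\le cb\,\E\max_i|\int\psi_i\,\dd W|$, with a universal constant $c$.
\end{lemma}

The next lemma replaces the deterministic bound $b$ by a random one, of which only the second moment is needed. This matters because the entropy controls only $\E^\Q\|g\|^2$.

\begin{lemma}\label{maximal}
Let $W$ be a white noise relative to a filtration satisfying the usual conditions. Let $(\psi_i)$ be a countable family in $L^2(D)$ with $\gamma=\E\sup_i|\int\psi_i\,\dd W|<\infty$. Let $\phi$ be bounded and predictable, and suppose that $|\phi(t,y)|\le\Phi_t$ for a continuous, adapted, nondecreasing process $\Phi$. Then, with a universal constant $c_0$,
\[
\Big\|\sup_i\Big|\int_D\psi_i\phi\,\dd W\Big|\Big\|_2\le c_0\,\gamma\,\|\Phi_T\|_2 .
\]
\end{lemma}

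\begin{proof}
By monotone convergence, we may assume that the family is finite, and we add $\psi_0=0$ to it. For $k\in\mathbb Z$, let $\tau_k=\inf\{t\le T:\Phi_t\ge2^k\}$, with $\inf\emptyset=\infty$. Put
\[
A_k=\{\tau_k\le T\}=\{\Phi_T\ge2^k\}\in\mathcal F_{\tau_k\wedge T},\qquad p_k=\PP(A_k),
\]
and define
\[
\phi_k=\phi\,\one_{(\tau_k,\tau_{k+1}]},\qquad X_i^k=\int_D\psi_i\phi_k\,\dd W,\qquad Y_k=\max_i|X_i^k| .
\]
By continuity of $\Phi$, we have $|\phi_k|\le2^{k+1}$, and $\phi=\sum_k\phi_k$ for $t>0$. The supremum to be estimated is therefore at most $\sum_kY_k$. Also, $Y_k=0$ a.s.\ outside $A_k$.

The martingale with terminal value $X_i^k-X_j^k$ vanishes up to time $\tau_k\wedge T$. Its quadratic variation is at most $4^{k+1}\|\psi_i-\psi_j\|^2$. Optional stopping for its exponential martingale gives, when $p_k>0$,
\[
\E\big[e^{\theta(X_i^k-X_j^k)}\,\big|\,A_k\big]\le\exp\big(\tfrac12\theta^24^{k+1}\|\psi_i-\psi_j\|^2\big).
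\]
Applying Lemma \ref{talagrand} under $\PP(\,\cdot\,|A_k)$, we obtain $\|Y_k\|_4\le c\gamma2^kp_k^{1/4}$.

Let $b_k=4^kp_k$. For $j\le k$, H\"older's inequality yields
\begin{align*}
\E[Y_jY_k]\le\|Y_j\|_4\|Y_k\|_4\,p_k^{1/2}
&\le c\gamma^2\,2^{-(k-j)/2}\,b_j^{1/4}b_k^{3/4}\\
&\le c\gamma^2\,2^{-(k-j)/2}(b_j+b_k).
\end{align*}
Summing over $j\le k$, we conclude that
\[
\E\Big(\sum_kY_k\Big)^2\le c\gamma^2\,\E\sum_k4^k\one_{\{\Phi_T\ge2^k\}}\le\tfrac43c\gamma^2\,\E\Phi_T^2 .\qedhere
\]
\end{proof}

\end{document}
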